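\documentclass[12pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bmm}{\boldsymbol{m}}
\newcommand{\cs}{{\rm co}_s\,}
\newcommand{\tr}{{\rm tr}\,}
\newcommand{\pf}{\noindent{\tt Proof.} }
\newcommand{\epf}{{\hfill $\Box$}\medskip}


\begin{document}

\title{Which lengths of switching intervals decide\\ the stability of a linear system with dwell time?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Suppose a linear switching system has Hurwitz regimes and obeys a dwell time condition. Which lengths of switching intervals must be examined to decide its stability? Protasov and Kamalov proved that, for a regime $A$ with dwell time $m$, the segment $[m,m+T_{cut}(A)]$ is enough. We find the smallest closed set of lengths that depends only on $A$ and $m$ and has this property. It suffices for every compact control set, and it cannot be reduced even for systems of two regimes. For a non-scalar matrix with real spectrum, this set is a segment, always shorter than the known one, which ends at the last alternance point of a Chebyshev quasipolynomial. For special matrices of growing dimension, the known upper bound is improved by an unbounded factor. For planar regimes with real spectrum and $m\ge T_{cut}(A)$, the single length $m$ suffices.
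\end{abstract}

\section{Introduction}

Let $\cA$ be a compact set of real $d\times d$ matrices, called {\em regimes}, and let every $A\in\cA$ be given a {\em dwell time} $m(A)>0$. We study the equation $\dot\bx(t)=A(t)\bx(t)$, $t\ge 0$. The {\em switching law} $A(\cdot)$ is piecewise constant, takes values in $\cA$, and has finitely many jumps on each bounded segment. Its maximal intervals of constancy are the {\em switching intervals}. The system $\{\cA,\bmm\}$ admits all laws in which every interval of a regime $A$ has length at least $m(A)$. We call a system {\em stable} if all trajectories of all its laws tend to zero. A stable system $\{\cA,\bmm\}$ consists of Hurwitz matrices, since constant laws are admissible.

The stability of such systems has been studied by matrix inequalities~\cite{GC}, by polytope norms~\cite{CGPS}, and by discretization~\cite{MP}; see~\cite{TA} for dwell time bounds in the plane. Systems whose intervals are also bounded above are treated in~\cite{D,PK0}. Protasov and Kamalov~\cite{PK} (see also~\cite{KP,PK0}) showed that long intervals can be ignored. They assigned to a Hurwitz matrix $A$ the time $T_{cut}(A)$ after which a generic trajectory of $\dot\bx=A\bx$ stays inside its own symmetrized convex hull. Their main result~\cite[Theorem~2]{PK} says that a system of Hurwitz regimes is stable as soon as it is stable for laws with lengths in the segments
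$$
[\,m(A),\ m(A)+T_{cut}(A)\,].
$$
We know of no later improvement of this restriction. Our question is: {\em what is the smallest set of lengths that can replace this segment?}

The answer is a compact subset $E(A,m)$ of the segment, which we call the {\em critical set}. It is the closure of the set of $t\ge m$ for which $e^{tA}$ is an extreme point of the symmetrized convex hull of the matrices $e^{sA}$, $s\ge m$, {\em and of the identity matrix}. Theorem~\ref{th.main} in Section~3 states that the critical lengths decide the stability of every system $\{\cA,\bmm\}$ of Hurwitz regimes. By Theorem~\ref{th.opt}, a closed set that misses one critical length fails for some system of two regimes. This settles the question for closed sets that depend only on the regime and its dwell time. For one particular system, fewer lengths may of course be enough.

The identity matrix appears because a switching interval can be deleted without violating the dwell time condition. Its use brings a difficulty that is absent in~\cite{PK}. A deletion may glue two neighbouring intervals into a long one, which may be deleted in its turn, so that a long law can collapse to a short one. Convexity then gives only the boundedness of trajectories, and their decay requires a separate argument.

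The rest of the paper compares $E(A,m)$ with the segment above. In Section~4 we show that for a non-scalar matrix with real spectrum, $E(A,m)=[m,M]$ with $M<m+T_{cut}(A)$, and that $M=T_{cut}(A)$ for small $m$. In Section~5 we construct matrices, of growing dimension, for which $m+T_{cut}(A)$ exceeds the largest critical length by an arbitrarily large factor. Section~6 deals with the plane. There the critical set of a non-scalar matrix is always a proper subset of the segment, and it may be a single point. For non-real spectra in dimensions $d\ge3$, we do not claim that the inclusion is always strict.

\section{Critical sets}

Let $A$ be a Hurwitz matrix and let $n\le d$ be the degree of its minimal polynomial. The matrices $e^{tA}$ span the $n$-dimensional space $L_A={\rm span}\,\{I,A,\ldots,A^{n-1}\}$; interiors and boundaries are taken in this space. The functions $p(t)=\ell(e^{tA})$, where $\ell$ is a linear functional on $L_A$, form the $n$-dimensional space $\cP_A$ of real {\em quasipolynomials}. It is invariant under shifts and differentiation. We write $\|p\|_S=\sup_{t\in S}|p(t)|$ and $\cs X={\rm co}\,(X\cup(-X))$.

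A vector $\bx$ is {\em generic} if the map $X\mapsto X\bx$ is injective on $L_A$. Such vectors exist. By means of this map, \cite[Proposition~1 and Theorem~1]{PK} take the following form, which may serve as the definition of $T_{cut}$.
\smallskip

\noindent\textbf{Theorem A}~\cite{PK}. {\em The matrix $e^{tA}$ lies on the boundary of the body $G=\cs\{e^{sA}\mid s\ge0\}$ for $0\le t\le T_{cut}(A)$, and in its interior for $t>T_{cut}(A)$.}
\smallskip

For $m>0$ we put
$$
Q_m=\{0\}\cup[m,+\infty),\qquad K=\cs\{e^{sA}\mid s\in Q_m\}.
$$
Since $e^{sA}\to0$ as $s\to+\infty$, the set $K$ is compact. It has interior points because it contains $e^{mA}G$.

\begin{defn}
The {\em critical set} $E(A,m)$ is the closure of the set of all $t\ge m$ such that $e^{tA}$ is an extreme point of $K$. Its elements are the {\em critical lengths}. If $E(A,m)\ne\varnothing$, then $M(A,m)$ denotes its largest element.
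\end{defn}

If $t>m+T_{cut}(A)$, then $e^{tA}$ is an interior point of $e^{mA}G\subset K$. Hence
\begin{equation}\label{eq.incl}
E(A,m)\subset[\,m,\ m+T_{cut}(A)\,].
\end{equation}
The function $\det e^{tA}$ is positive and strictly decreasing, so $e^{tA}=\pm e^{sA}$ implies $t=s$. In particular, $E(A,m)$ is empty precisely when $K=[-I,I]$, that is, when $A$ is a scalar matrix.

Every point of $K$ is a multiple of a boundary point with a factor from $[0,1]$. By the theorems of Minkowski and Carath\'eodory, a boundary point is a convex combination of at most $n$ extreme points. Thus, for every $t\ge m$,
\begin{equation}\label{eq.exp}
e^{tA}=\sum_{i=1}^n c_i\,e^{s_iA},\qquad \sum_{i=1}^n|c_i|\le1,\qquad s_i\in E(A,m)\cup\{0\},
\end{equation}
where all $e^{s_iA}$ are extreme points of $K$.

\begin{prop}\label{p.norm}
A closed set $S\subset[m,+\infty)$ contains $E(A,m)$ if and only if $\|p\|_{S\cup\{0\}}=\|p\|_{Q_m}$ for all $p\in\cP_A$.
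\end{prop}
\pf The two sides of the equality are the support functions of the convex compact sets $K_S=\cs\{e^{sA}\mid s\in S\cup\{0\}\}$ and $K$. So the condition means that $K_S=K$. If $E(A,m)\subset S$, this follows from~(\ref{eq.exp}). Conversely, if $K_S=K$, then every extreme point $e^{tA}$, $t\ge m$, equals $\pm e^{sA}$ for some $s\in S\cup\{0\}$. Hence $t\in S$, and it remains to take the closure.\epf

\section{Systems with critical switching intervals}

Put $\cE(A)=E(A,m(A))$. The system $\{\cA,\cE\}$ admits those laws with infinitely many switches in which every interval of a regime $A$ has its length in $\cE(A)$. A system that admits no laws is considered stable.

\begin{thm}\label{th.main}
Let $\cA$ be compact and let $m(A)>0$, $A\in\cA$, be arbitrary dwell times. The system $\{\cA,\bmm\}$ is stable if and only if all matrices of $\cA$ are Hurwitz and the system $\{\cA,\cE\}$ is stable. In this case the trajectories of $\{\cA,\bmm\}$ decay exponentially, uniformly over the switching laws.
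\end{thm}

In view of~(\ref{eq.incl}), this contains \cite[Theorem~2]{PK}. The next theorem shows that no further reduction of this kind is possible, for any matrix and any dwell time.

\begin{thm}\label{th.opt}
Let $A$ be a Hurwitz $d\times d$ matrix, let $m,m'>0$, and let $S\subset[m,+\infty)$ be a closed set that does not contain $E(A,m)$. Then there is a Hurwitz $d\times d$ matrix $B$ such that the system of two regimes $A,B$ with dwell times $m,m'$ is unstable, but becomes stable when the lengths of the intervals of $A$ are restricted to $S$.
\end{thm}

In particular, for a non-scalar $A$, the least upper bound that can replace $m+T_{cut}(A)$ in all systems is $M(A,m)$.

The necessity in Theorem~\ref{th.main} is clear. For the sufficiency we need four lemmas. They use three familiar devices: passing to convex hulls and invariant norms, as in the theory of the joint spectral radius~\cite{J}; bounding an irreducible semigroup by its traces, which goes back to Burnside, see~\cite{RR}; and taking limits of long products, as in~\cite{W}.

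Until the end of the proof of Theorem~\ref{th.main} we assume that all regimes are Hurwitz and that $\{\cA,\cE\}$ is stable. By compactness, there are $C,\gamma>0$ such that
\begin{equation}\label{eq.hur}
\|e^{tA}\|\le Ce^{-\gamma t},\qquad A\in\cA,\ t\ge0.
\end{equation}
Only $C$ depends on the choice of the norm.

\smallskip
\noindent\textbf{Reduction to one block.} Choose a basis in which all regimes are block upper triangular and each family of diagonal blocks has no nontrivial common invariant subspace. Let $\Phi(t,s)$ be the transition matrix of a law of $\{\cA,\bmm\}$. It suffices to show that every diagonal block of $\Phi(t,s)$ decays exponentially in $t-s$, uniformly over $s$ and over the laws. Indeed, the off-diagonal blocks of the regimes are bounded, so variation of constants, applied from the last block to the first, then gives the uniform exponential decay of $\Phi(t,0)$.

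We fix one diagonal block, and from now on all products, traces, determinants and spectral radii $\rho$ refer to it. The regimes keep their sets $\cE(A)$, and different regimes are still counted as different when their blocks coincide. Relations~(\ref{eq.exp}) and~(\ref{eq.hur}) and the stability of $\{\cA,\cE\}$ pass to the block.

\smallskip
\noindent\textbf{Words.} A {\em letter} is a pair $(A,t)$ of a regime $A$ and a length $t\ge m(A)$. A {\em word} is any finite sequence $w=(A_1,t_1)\ldots(A_k,t_k)$ of letters, possibly empty. Its duration and its product are
$$
\tau(w)=t_1+\cdots+t_k,\qquad \Pi(w)=e^{t_kA_k}\cdots e^{t_1A_1}.
$$
By~(\ref{eq.hur}), $0<\det\Pi(w)\le e^{-\gamma\tau(w)}$. A word is {\em critical} if adjacent letters have different regimes and $t_i\in\cE(A_i)$ for all $i$; the empty word is critical. A nonempty critical word is {\em cyclic} if its first and last regimes differ (compare the admissible periods of~\cite{PK0}). Repeating a cyclic word $w$ gives a law of $\{\cA,\cE\}$, and therefore $\rho(\Pi(w))<1$.

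Substitute~(\ref{eq.exp}) for each of the $k$ factors of $\Pi(w)$. We get the {\em expansion}
$$
\Pi(w)=\sum_i c_i\,\Pi(w_i),\qquad\sum_i|c_i|\le1,
$$
with at most $d^k$ terms. Each $w_i$ is obtained from $w$ by deleting some letters, possibly none, and giving critical lengths to all the others.

\begin{lem}\label{l.hull}
For every word $w$, the matrix $\Pi(w)$ lies in the symmetrized convex hull of the products of critical words, and $|\tr\Pi(w)|\le d$.
\end{lem}
\pf We prove both claims by induction on the number of letters. If two adjacent letters have the same regime, we merge them by adding their lengths. This keeps the product and reduces the number of letters. Otherwise, every word in the expansion of $w$ is critical or has fewer letters. This proves the first claim.

The bound for the trace holds for words with at most one letter and for cyclic words, since their products have spectral radius at most one. Let $w$ have at least two letters, and regard its last and first letters as adjacent too. If two adjacent letters have the same regime, we rotate the word and merge them, which keeps the trace. Otherwise, every word in the expansion is cyclic or has fewer letters.\epf

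\begin{lem}\label{l.norm}
There is a norm in which $\|\Pi(w)\|\le1$ for all words $w$.
\end{lem}
\pf The linear span $R$ of all products is an algebra with identity. It acts irreducibly, because a subspace invariant under all $e^{tA}$, $t\ge m(A)$, is invariant under $A$. The set
$$
R_0=\{X\in R\mid \tr XY=0\ \mbox{ for all } Y\in R\}
$$
is an ideal. Its elements are nilpotent, since all their powers have zero trace. If $R_0\bx\ne\{0\}$ for some $\bx$, then the invariant subspace $R_0\bx$ is the whole space and contains $\bx$. So a nilpotent matrix has the eigenvalue $1$, which is impossible. Thus $R_0=\{0\}$.

Choose a basis $\{Y_i\}$ of $R$ consisting of products. Then $X\mapsto\max_i|\tr XY_i|$ is a norm on $R$, and by Lemma~\ref{l.hull} all products are bounded in it. The required norm is $\|\bx\|=\sup_w|\Pi(w)\bx|$, where $|\cdot|$ is the Euclidean norm.\epf

We use this norm from now on. A sequence of words $v_j$ is called {\em neutral} if $\Pi(v_j)$ converges to a matrix $X\ne I$ with $\rho(X)=1$. Since $\cA$ is bounded and $X\ne I$, we then have
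\begin{equation}\label{eq.neut}
\liminf_{j\to\infty}\tau(v_j)>0,\qquad\mbox{and hence}\qquad 0\le\det X<1.
\end{equation}

\begin{lem}\label{l.conv}
Let $v_j$ be neutral and let $\Pi(v_j)=\sum_{i=1}^N c_{ij}\Pi(v_{ij})$, where $\sum_i|c_{ij}|\le1$ and $N$ does not depend on $j$. Then, for some $i$, the sequence $v_{ij}$ has a neutral subsequence.
\end{lem}
\pf Along a subsequence, $c_{ij}\to c_i$ and $\Pi(v_{ij})\to X_i$ for all $i$, so that $X=\sum_ic_iX_i$. By~(\ref{eq.neut}) and $\rho(X)=1$, the matrix $X$ is not scalar. Hence $c_i\ne0$ and $X_i\ne I$ for some $i$. Expanding $X^r$ and separating the term $c_i^rX_i^r$, we get
$$
1\le\|X^r\|\le1-|c_i|^r+|c_i|^r\,\|X_i^r\|.
$$
Thus $\|X_i^r\|=1$ for all $r$, and $\rho(X_i)=1$.\epf

\begin{lem}\label{l.rec}
Let $\|\Pi(w_j)\|\ge c>0$ and $\tau(w_j)\to\infty$. After passing to a subsequence, one can find in each $w_j$ two adjacent nonempty subwords $v_j,v_j'$ such that the three sequences $v_j$, $v_j'$ and $v_jv_j'$ are neutral.
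\end{lem}
\pf By Lemma~\ref{l.norm}, each factor of $\Pi(w_j)$ has norm at least $c$. By~(\ref{eq.hur}), the lengths of all letters are bounded by a common constant. So we can mark in $w_j$ a number $N_j\to\infty$ of endpoints of letters, any two of which are at least one unit of time apart.

Take a unit vector $\bx_j$ with $\|\Pi(w_j)\bx_j\|\ge c$ and follow its trajectory along $w_j$. At the marked moments it lies in the compact set $c\le\|\bx\|\le1$. By the pigeonhole principle, three of these positions are at mutual distances that tend to zero as $j\to\infty$. Let $v_j$ and $v_j'$ be the subwords between the three moments. Along a subsequence, the three positions converge to one vector $\bx\ne0$, and the products of $v_j$, $v_j'$, $v_jv_j'$ converge. Each of the three limits fixes $\bx$, has norm at most $1$, and has determinant at most $e^{-\gamma}$.\epf

\noindent{\tt Proof of Theorem~\ref{th.main}.} Suppose that the chosen block of $\Phi$ does not decay uniformly exponentially. We shall construct a law of $\{\cA,\cE\}$ with a trajectory that does not tend to zero.

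\smallskip
{\em Step 1. There is a neutral sequence of critical words.} Let $\varphi(T)$ be the supremum of $\|\Phi(s+T,s)\|$ over all $s\ge0$ and all laws of $\{\cA,\bmm\}$. This function is submultiplicative and locally bounded, so our assumption gives $\varphi(T)\ge1$ for all $T$. Hence, for every $j$, there is a transition matrix over time $j$ of norm at least $1/2$. It has the form
$$
e^{uA}\,\Pi(w_j)\,e^{u'A'},\qquad u,u'\ge0,\qquad u+u'+\tau(w_j)=j,
$$
where the outer factors come from incomplete switching intervals. By~(\ref{eq.hur}) and Lemma~\ref{l.norm}, the numbers $u+u'$ are bounded and $\|\Pi(w_j)\|\ge1/(2C^2)$. Lemma~\ref{l.rec} now gives a neutral sequence. By Lemma~\ref{l.hull} and Carath\'eodory's theorem, each of its products lies in the symmetrized convex hull of $d^2+1$ products of critical words. Lemma~\ref{l.conv} gives a neutral sequence $z_j$ of critical words.

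\smallskip
{\em Step 2. There is a neutral sequence of cyclic words.} Let $\delta$ be the infimum of the critical lengths over all regimes. There are three cases.

(a) {\em The durations $\tau(z_j)$ are unbounded.} Since $\|\Pi(z_j)\|\to1$, Lemma~\ref{l.rec} applies to a subsequence of $z_j$. The subwords $v_j$, $v_j'$, $v_jv_j'$ are critical. If neither $v_j$ nor $v_j'$ is cyclic, then $v_j$ begins and ends with one regime, and $v_j'$ begins and ends with another one. Then $v_jv_j'$ is cyclic. So one of the three neutral sequences contains infinitely many cyclic words.

(b) {\em $\delta=0$.} There are letters $(B_i,s_i)$ with $s_i\in\cE(B_i)$ and $s_i\to0$. As $s_i\ge m(B_i)>0$, each regime occurs among them only finitely many times. Append to $z_j$ such a letter of length less than $1/j$ whose regime differs from the first and the last regime of $z_j$. The new words are cyclic, and their products have the same limit.

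(c) {\em $\delta>0$ and the durations are bounded.} Then the words $z_j$ have a bounded number of letters. Let $k$ be the least number for which there is a neutral sequence $v_j$ of $k$-letter words, critical or not, with all lengths at least $\delta$. We have $k\ge2$, because the empty word has product $I$ and $\rho(e^{tA})\le e^{-\gamma\delta}$ for $t\ge\delta$.

Regard the last and first letters of $v_j$ as adjacent too. Suppose that for infinitely many $j$ two adjacent letters have the same regime. Rotating and merging, we get words of $k-1$ letters whose products have the same spectra. A subsequence of these products converges, and by~(\ref{eq.neut}) the limit is not $I$. This contradicts the choice of $k$. So we may assume that adjacent regimes are always different.

Apply Lemma~\ref{l.conv} to the expansions of the words $v_j$. We get a neutral sequence of words whose lengths are all critical, and hence at least $\delta$. By the choice of $k$, only finitely many of these words have lost a letter. All the others are cyclic.

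\smallskip
{\em Step 3. Concatenation.} Let $v_j$ be a neutral sequence of cyclic words and let $\Pi(v_j)\to X$. We pass to a subsequence such that $\sum_j\|\Pi(v_j)-X\|\le1/2$ and the first regimes of the words are either all equal or pairwise different. In the former case, the last regime of $v_j$ differs from the first regime of $v_{j+1}$, because $v_j$ is cyclic. In the latter case, we achieve the same by choosing a further subsequence term by term.

The infinite word $v_1v_2\ldots$ has infinite duration by~(\ref{eq.neut}), so it is a law of $\{\cA,\cE\}$. All the matrices $\Pi(v_j)$ and $X$ have norms at most one. Therefore, for every $r$,
$$
\|\Pi(v_r)\cdots\Pi(v_1)\|\ \ge\ \|X^r\|-\sum_{j=1}^r\|\Pi(v_j)-X\|\ \ge\ \frac12\,.
$$
This contradicts the stability of $\{\cA,\cE\}$.\epf

\noindent{\tt Proof of Theorem~\ref{th.opt}.} The set $E(A,m)$ is nonempty, so $d\ge2$. By Proposition~\ref{p.norm}, there are $p\in\cP_A$ and $t_0\ge m$ with
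$$
\kappa=\|p\|_{S\cup\{0\}}<1<|p(t_0)|.
$$
These inequalities survive a small perturbation of $p$ and a change of sign, so we may assume that $c=p(0)\in(0,1)$. Take a generic vector $\bx$ and write $p(t)=\by^Te^{tA}\bx$. Since $\by^T\bx=c$, the matrix $P=c^{-1}\bx\by^T$ is a projection. For large $N$, the matrix
$$
B=\frac{\ln c}{m'}\,P-N(I-P)
$$
is Hurwitz and differs from $A$. We have $e^{sB}=c^{\,s/m'}P+e^{-Ns}(I-P)$. Hence, as $N\to\infty$,
\begin{equation}\label{eq.lim}
e^{sB}e^{tA}\ \to\ c^{\,s/m'-1}\,\bx\by^Te^{tA}\qquad\mbox{uniformly in } s\ge m',\ t\ge m.
\end{equation}
For $s=m'$ and $t=t_0$, the limit has spectral radius $|p(t_0)|>1$. So for large $N$ the periodic law with these lengths has an unbounded trajectory.

Now take $r$ limit matrices from~(\ref{eq.lim}) with $s_i\ge m'$ and $t_i\in S$. Their product is $\theta\,p(t_r)\cdots p(t_2)\,\bx\by^Te^{t_1A}$ with $0<\theta\le1$, and its norm is at most ${\rm const}\cdot\kappa^{r-1}$. Fix $r$ for which this is less than $1/4$. By~(\ref{eq.lim}), for large $N$, every product of $r$ matrices $e^{s_iB}e^{t_iA}$ with $s_i\ge m'$, $t_i\in S$ has norm less than $1/2$. Since $e^{tA}$ and $e^{tB}$ are bounded for $t\ge0$ and tend to zero, the restricted system is stable.\epf

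\begin{rem}
{\em The proof of Theorem~\ref{th.main} uses that any regime may follow any other one, as in~\cite{PK}. If some transitions are forbidden, then deleting an interval may produce an inadmissible law, and the proof does not apply.}
\end{rem}

\section{Characterising the critical set by Chebyshev quasipolynomials}

Let $A$ be a non-scalar Hurwitz matrix and let $T\ge m$. By Proposition~\ref{p.norm} and~(\ref{eq.incl}), we have $M(A,m)\le T$ if and only if
$$
\min\bigl\{\,\|p\|_{\{0\}\cup[m,T]}\ \bigm|\ p\in\cP_A,\ p(t)=1\,\bigr\}\ \ge\ 1\qquad\mbox{for all }\ t\in(T,\,m+T_{cut}(A)].
$$
These are least deviation problems on a compact set with one linear constraint, the class for which \cite[Algorithm~1]{PK} was designed. For real spectra, one quasipolynomial gives the whole answer.

In the rest of this section the eigenvalues of $A$ are real and $n\ge2$. We also allow $m=0$, in which case $Q_0=[0,+\infty)$ and $K=G$. Let $\lambda$ be the leftmost eigenvalue, and let $A'$ be any matrix whose minimal polynomial is that of $A$ divided by $z-\lambda$. Then $\cP_{A'}$ is a hyperplane in $\cP_A$.

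It is classical that a nonzero element of $\cP_A$ has at most $n-1$ real zeros, counted with multiplicity~\cite{KS}. So, for any nodes $s_1<\cdots<s_n$, the matrices $e^{s_iA}$ are linearly independent, and there are Lagrange quasipolynomials $l_i\in\cP_A$ with $l_i(s_j)=\delta_{ij}$. The only zeros of $l_i$ are the simple zeros $s_j$, $j\ne i$. In particular, $l_i$ has the sign $(-1)^{n-i}$ to the right of $s_n$. Interpolating at the first $n$ of $n+1$ points, we deduce that
\begin{equation}\label{eq.weak}
p\in\cP_A,\quad \xi_1<\cdots<\xi_{n+1},\quad(-1)^ip(\xi_i)\ge0\ \mbox{ for all } i\quad\Longrightarrow\quad p=0.
\end{equation}

A {\em Chebyshev quasipolynomial} of $Q_m$ is an element $q\in\cP_A$ with $\|q\|_{Q_m}=1$ that has an {\em alternance}: points $t_1<\cdots<t_n$ of $Q_m$ with $q(t_i)=(-1)^{n-i}$. To obtain one, take the best uniform approximation of an element of $\cP_A\setminus\cP_{A'}$ by the space $\cP_{A'}$ on the compact set $\{0\}\cup[m,m+T_{cut}(A)+1]$. By the alternation theorem~\cite[Chapter~3]{C}, the error attains its maximal modulus with alternating signs at $n$ points. By Proposition~\ref{p.norm}, its norm on $Q_m$ is the same, so it remains to normalize. Chebyshev systems of exponentials were applied to switching systems earlier in~\cite{PJ}.

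\begin{thm}\label{th.real}
Let $A$ be a non-scalar Hurwitz matrix with real spectrum. Let $t_1<\cdots<t_n$ and $\tau_1<\cdots<\tau_n$ be alternances for $Q_m$ and for $Q_0$ respectively. Then, for every $m>0$:

{\rm 1)} $E(A,m)=[m,t_n]$, and $T_{cut}(A)=\tau_n$;

{\rm 2)} $M(A,m)<m+T_{cut}(A)$;

{\rm 3)} $M(A,m)=T_{cut}(A)$ if $m\le\tau_2$;

{\rm 4)} the length $M(A,m)-m$ of the critical set is non-increasing in $m$ and tends to $T_{cut}(A')$ as $m\to\infty$.
\end{thm}

Thus a short dwell time does not enter the upper bound at all, and a long one acts as the removal of the fastest exponent.

\begin{lem}\label{l.alt}
Let $s_1<\cdots<s_n$, $r\in\cP_A$ and $r(s_i)=(-1)^{n-i}$. Then:

{\rm a)} $|r|$ strictly decreases on $(-\infty,s_1]$. The largest zero of $r$ lies in $(s_{n-1},s_n)$; after it, $r'$ is first positive and then, past a single zero, negative.

{\rm b)} $|p(t)|\le r(t)\max_i|p(s_i)|$ for all $p\in\cP_A$ and $t>s_n$.

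{\rm c)} If all $s_i$ lie in $Q_m$ and $r'(s_n)\le0$, then $e^{tA}$ is an interior point of $K$ for all $t>s_n$.
\end{lem}
\pf The function $r$ has $n-1$ zeros $z_i\in(s_i,s_{i+1})$ and vanishes at $z_n=+\infty$. By Rolle's theorem, $r'$ has a zero in each of the $n-1$ intervals $(z_i,z_{i+1})$. So these zeros are simple and there are no others, which gives~a). For $t>s_n$ we have $r(t)=\sum_i|l_i(t)|$, which gives~b). Under the assumptions of~c), we have $r(t)<1$ for $t>s_n$ by~a). By~b), no supporting hyperplane of $K$ passes through $e^{tA}$.\epf

\noindent{\tt Proof of Theorem~\ref{th.real}.} Let $m\ge0$ and let $q$ be a Chebyshev quasipolynomial with the alternance $t_1,\ldots,t_n$. Since $|q(0)|\le1$, Lemma~\ref{l.alt}a gives $t_1=0$. Since $q\le1$ on $[t_n,+\infty)$, we have $q'(t_n)\le0$, and $e^{tA}$ is interior to $K$ for $t>t_n$.

1) We show that $e^{tA}$ is extreme for $m\le t<t_n$. If it is not, then all nodes $s_i$ in~(\ref{eq.exp}) differ from $t$. By linear independence they are distinct, say $s_1<\cdots<s_n$, and $c_i=l_i(t)\ne0$. Define $r\in\cP_A$ by $r(s_i)={\rm sign}\,c_i$. Then $r(t)=\sum_i|c_i|\le1$.

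If $t>s_n$, then $r$ is as in Lemma~\ref{l.alt}. We have $r(s_n)=1$, and $r(t_n)\ge q(t_n)=1$ by~b). Since $s_n<t<t_n$, part~a) gives $r(t)>1$, a contradiction.

Let $t<s_n$. The sign of $l_i(t)$ is $(-1)^\nu$, where $\nu$ is the number of nodes strictly between $t$ and $s_i$. So $r=1$ at the nodes next to $t$, and the values at the nodes alternate as we move away from $t$. Arrange the $n+2$ points $s_1,\ldots,s_n,t,+\infty$ in increasing order. As $r(t)\le1$ and $r(+\infty)=0$, the $n+1$ consecutive increments of $r$ are alternately nonnegative and nonpositive. The mean value theorem and~(\ref{eq.weak}) give $r'\equiv0$, again a contradiction.

Hence $E(A,m)=[m,t_n]$ for $m>0$; in the case $t_n=m$ we use that $E(A,m)\ne\varnothing$. For $m=0$, comparison with Theorem~A gives $T_{cut}(A)=\tau_n$.

2) Let $m\ge0$ and $h>0$. Let $r\in\cP_A$ take the values $(-1)^{n-i}$ at the nodes $-h,t_2,\ldots,t_n$. Then $r-q=c\,l_1$, where $l_1$ is built on the nodes $0,t_2,\ldots,t_n$. Put $\varepsilon=(-1)^{n-1}$. By Lemma~\ref{l.alt}a, $\varepsilon q(-h)>1=\varepsilon r(-h)$. Since $l_1(-h)>0$, this gives $\varepsilon c<0$. Also $\varepsilon l_1'(t_n)>0$, and therefore
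$$
r'(t_n)=q'(t_n)+c\,l_1'(t_n)<0.
$$
The shifted nodes $0,t_2+h,\ldots,t_n+h$ lie in $Q_{m+h}$. Lemma~\ref{l.alt}c, applied to $r(\cdot-h)$, gives
\begin{equation}\label{eq.mon}
M(A,m+h)\le t_n+h.
\end{equation}
If $t_n>m$, we can move the last node slightly to the left within $Q_{m+h}$. The derivative of the interpolant at that node stays negative, so~(\ref{eq.mon}) is strict. Taking $m=0$ proves~2).

3) If $m\le\tau_2$, then all $\tau_i$ lie in $Q_m$, and they form an alternance for $Q_m$.

4) The monotonicity is~(\ref{eq.mon}); let $w$ be the limit. If $n=2$, then~3) with $m=\tau_2=T_{cut}(A)$ gives $w=0=T_{cut}(A')$. Let $n\ge3$. Denote by $q_m$ a Chebyshev quasipolynomial of $Q_m$ and put $p_m=q_m(\cdot+m)$. Then $\|p_m\|_{Q_0}=1$, and $p_m$ alternates at the $n-1$ points $t_i-m\in[0,T_{cut}(A)]$, $i\ge2$. Along some sequence $m\to\infty$, these points converge and $p_m\to p\in\cP_A$. So $\|p\|_{Q_0}=1$, and $p$ takes the values $\pm1$ alternately at $n-1$ points, the last of which is $w$.

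Let $\mu$ be the multiplicity of $\lambda$ in the minimal polynomial of $A$. Divide the equality $|p_m(-m)|=1$ by $m^{\mu-1}e^{-\lambda m}$ and pass to the limit. We see that the coefficient of $t^{\mu-1}e^{\lambda t}$ in $p$ is zero. Thus $p\in\cP_{A'}$, and $w=T_{cut}(A')$ by~1).\epf

\section{Examples with an unbounded gain}

The number $T_{cut}$ detects the boundary points of the convex hull, while only the extreme points matter for stability. For special matrices the difference is large. The recurrence below is modelled on those known from the theory of the critical exponent of the maximum norm, which begins with Ma\v r\'\i k and Pt\'ak~\cite{MPt}.

\begin{thm}\label{th.gain}
For every integer $k\ge2$, there is a Hurwitz matrix $A$, of a size depending on $k$, such that $T_{cut}(A)\ge k(k-1)$ and $M(A,m)\le m+k$ for all $m>0$.
\end{thm}
\pf Define $u_0=\cdots=u_{k-1}=1$ and $u_{j+k}=-\frac12(u_j+u_{j+1})$. Then $|u_j|\le1$ for all $j$. By induction on $r$, we have $u_{rk+i}=(-1)^r$ for $0\le i\le k-1-r$. In particular, $|u_{k(k-1)}|=1$.

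The roots of $2z^k+z+1$ satisfy $0<|z|<1$. Indeed, for a root with $|z|\ge1$, the inequalities $2|z|^k=|z+1|\le|z|+1\le2|z|$ would force $z=1$, which is not a root. Write $u_j=\sum_\nu a_\nu(j)z_\nu^j$, where $z_\nu$ are the roots and $a_\nu$ are polynomials of degrees less than their multiplicities. The function $f(t)={\rm Re}\,\sum_\nu a_\nu(t)e^{t\log z_\nu}$ is a quasipolynomial with exponents in the open left half-plane. It satisfies $f(j)=u_j$ and
\begin{equation}\label{eq.diff}
2f(t+k)+f(t+1)+f(t)=0,\qquad t\in\mathbb{R}.
\end{equation}
Put
$$
g(t)=f(t)-\frac{\sin2\pi t}{2\pi}\,f'(t),\qquad p(t)=g(t)\cos^{2N}\pi t,
$$
where $N$ is a positive integer with $8N\ge\|g''\|_{Q_0}$. Differentiation and multiplication by $1$-periodic functions preserve~(\ref{eq.diff}), so $p$ satisfies~(\ref{eq.diff}). Further, $g(j)=u_j$ and $g'(j)=0$ at all integers $j\ge0$. If $t\ge0$ is at distance $\theta\le1/2$ from the nearest integer, then $\cos^2\pi t\le1-4\theta^2$, and
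$$
|p(t)|\le(1+4N\theta^2)(1-4\theta^2)^N\le1.
$$
Thus $|p|$ attains its maximum over $Q_0$ at the point $k(k-1)$.

Let $A$ be the matrix of differentiation on the finite-dimensional space spanned by $p$ and its derivatives. It is Hurwitz, and $e^{tA}$ is the shift by $t$. Hence $p\in\cP_A$, the point $e^{k(k-1)A}$ lies on the boundary of $G$, and $T_{cut}(A)\ge k(k-1)$. On the other hand, (\ref{eq.diff}) gives $2e^{kA}+e^A+I=0$. So, for $t\ge m+k$, the matrix $e^{tA}$ is the midpoint of two different points $-e^{(t-k)A}$ and $-e^{(t-k+1)A}$ of $K$, and it is not extreme.\epf

For each fixed $m$, the ratio $M(A,m)/(m+T_{cut}(A))$ for these matrices tends to zero as $k\to\infty$.

\section{Planar systems}

Let $A$ be a non-scalar Hurwitz $2\times2$ matrix and let $T=T_{cut}(A)$.

\smallskip
\noindent{\tt Case 1. Real eigenvalues.} Here $n=2$ and $\tau_2=T$. Parts 1), 3) and 4) of Theorem~\ref{th.real} give
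$$
E(A,m)=[\,m,\ \max\{m,T\}\,].
$$
So the sum $m+T$ is replaced by the maximum of its terms, and for $m\ge T$ a single length remains. Theorem~\ref{th.main} then gives an exact reduction to discrete time.

\begin{cor}\label{c.plane}
Let $\cA$ be a compact set of Hurwitz $2\times2$ matrices with real spectra, and let $m(A)\ge T_{cut}(A)$ for all $A\in\cA$. The system $\{\cA,\bmm\}$ is stable if and only if it is stable for the laws in which every interval of each regime $A$ has length exactly $m(A)$. For two regimes $A_1,A_2$ with dwell times $m_1,m_2$, this means that $\rho\bigl(e^{m_2A_2}e^{m_1A_1}\bigr)<1$.
\end{cor}

\noindent\textbf{Example 1.} Let
$$
A_1=\begin{pmatrix}-1&a\\0&-1\end{pmatrix},\qquad A_2=\begin{pmatrix}-1&0\\b&-1\end{pmatrix},\qquad ab\ne0.
$$
For both matrices, $(1+t-T)e^{T-t}$ is a Chebyshev quasipolynomial of the half-line, where $T\approx1.278$ is the root of $(T-1)e^T=1$. The product in Corollary~\ref{c.plane} is $e^{-m_1-m_2}$ times a matrix with determinant $1$ and trace $2+ab\,m_1m_2$. Hence, for $m_1,m_2\ge T$, the system is stable precisely when
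$$
|2+ab\,m_1m_2|<2\cosh(m_1+m_2).
$$

\noindent{\tt Case 2. Eigenvalues $\alpha\pm i\beta$, where $\alpha<0<\beta$.} Put
$$
h(t)=e^{-\alpha t}\Bigl(\cos\beta t+\frac{\alpha}{\beta}\sin\beta t\Bigr),\qquad U=\{t\in(m,m+T)\mid |h(t)|<1\}.
$$

\begin{prop}\label{p.complex}
In Case~2, the set $E(A,m)$ coincides with the closure of $U$, up to the possible addition of the point $m$. For every $m>0$, it is a proper subset of $[m,m+T]$, and its measure is at most $\pi e^{\alpha m}/\sqrt{\alpha^2+\beta^2}$.
\end{prop}
\pf We have $h'(t)=-\frac{\alpha^2+\beta^2}{\beta}\,e^{-\alpha t}\sin\beta t$. So $h$ is strictly monotone between consecutive points $k\pi/\beta$, $k\in\mathbb{Z}$, where it takes the values $(-1)^ke^{-\alpha k\pi/\beta}$. Hence $|h|<1$ on $(-\infty,0)$. For each $k\ge0$, the points of $[k\pi/\beta,(k+1)\pi/\beta]$ with $|h|<1$ form an open interval $J_k$, and these intervals have disjoint closures.

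The only element $p\in\cP_A$ with $p(t)=1$ and $p'(t)=0$ is $p(s)=h(t-s)$. Up to a factor, it is therefore the only possible supporting functional of $G$ at $e^{tA}$ for $t>0$, and of $K$ for $t>m$. Theorem~A now gives $J_0=(0,T)$, so $T<\pi/\beta$. For $t>m$, the point $e^{tA}$ is an exposed point of $K$ if and only if $|h(t-s)|<1$ for all $s\in Q_m\setminus\{t\}$, that is, if and only if $t\in U$. Exposed points are extreme, and by Straszewicz's theorem~\cite[Theorem~18.6]{R} every extreme point of a convex compact set is a limit of exposed ones. This proves the first claim.

If $E(A,m)=[m,m+T]$, then this segment lies in the closure of one interval $J_k$. For $k=0$ this is impossible, since $m>0$. For $k\ge1$, the identity $h(t+\pi/\beta)=-e^{-\alpha\pi/\beta}h(t)$ shows that $J_k$ is shorter than $J_0$, so it is impossible too.

Finally, $h(t)=\beta^{-1}\sqrt{\alpha^2+\beta^2}\,e^{-\alpha t}\cos(\beta t+\psi)$ for some $\psi$. On $U$ we thus have $|\cos(\beta t+\psi)|<\eta$, where $\eta=\beta e^{\alpha m}/\sqrt{\alpha^2+\beta^2}$. Since $T<\pi/\beta$, the measure of the closure of $U$ is at most $\frac2\beta\arcsin\eta\le\pi\eta/\beta$.\epf

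\noindent\textbf{Example 2.} In \cite[Example~1]{PK}, both regimes have $\alpha=-0.3216$, $\beta=\sqrt2$ and $m=1$. Here $T\approx1.42$ and $h(1+T)\approx-1.95$, so $h<-1$ on $(T,1+T]$. The critical set is $[1,T]\approx[1,\,1.42]$, in place of the segment $[1,1+T]\approx[1,\,2.42]$.

\end{document}
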